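# On Orderings of Probability Vectors When There Are Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Average thresholded confidence (ATC) estimates a classifier's error on unlabeled data by counting the outputs whose score falls below a threshold learned on labeled data. Maaz et al. (2023) asked why this works, whether the score must measure confidence, and which score is best. We answer these questions for a large number of classes $k$. If outputs are ordered by the ratio of their two largest entries, then ATC is consistent over a nonparametric class of smooth domains whose errors are spread across many labels. No covariate shift, label shift or calibration assumption is needed. The minimax rate over this class is $\log\log k/\sqrt{\log k}$, and ATC attains it after at most a constant rescaling of its threshold. In contrast, every Schur-convex score, including all six scores of Maaz et al., fails completely on a Gaussian example in this class. For that example we determine exactly when each of the six is consistent. At a fixed logit scale the $L^\infty$ norm is the best of them, and the $L^2$ norm is second.

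## 1 Introduction

A classifier is usually evaluated on a labeled source domain and then deployed on a target domain with no labels. Unsupervised performance estimation asks for its error on the target. The ATC method of Garg et al. (2022) assigns a score to each output vector and picks a threshold so that the fraction of source outputs below it equals the source error. It reports the fraction of target outputs below the same threshold.

Nothing in this procedure explains why the threshold should transfer to a new domain. We show that the number of classes supplies a reason. When many wrong labels compete, the winner among them wins narrowly, whereas a correct label typically wins by a wide margin. A whole range of thresholds therefore separates wrong predictions from correct ones in both domains, and ATC finds a threshold in that range.

### 1.1 Related Literature

Without assumptions, the target error is not identifiable (Garg et al., 2022). Positive results assume, for example, conditionally independent views (Steinhardt and Liang, 2016), or Gaussian margins with known label proportions (Balasubramanian et al., 2011). Rosenfeld and Garg (2023) give one-sided bounds under a condition on disagreement. For ATC under shift, Garg et al. analyze a two-class toy model with a spurious feature.

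Maaz et al. (2023) showed that ATC depends only on the ordering induced by the score, and that six common scores induce the same ordering when $k=2$. For larger $k$ they compared these scores experimentally and recommended the $L^\infty$ norm.

We borrow three ideas. The top-two logit gap is a familiar score, and Liang et al. (2024) advocate it for selective classification because softmax scores are sensitive to scale. Fawzi et al. (2018) used Gaussian isoperimetry to show that having many classes forces most points close to a decision boundary. Our Lemma 1(a) is their argument, applied only to the wrong labels. Finally, our Gaussian example is a planted random energy model (Derrida, 1981). Its partition function is known to change its fluctuation behavior at half the critical inverse temperature (Bovier et al., 2002; Ben Arous et al., 2005), and Lemma 3 is an elementary form of that fact.

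**Our Contribution.** Theorem 1 is a non-asymptotic guarantee for ATC with the gap score. It allows nonlinear classifiers, dependent logits and otherwise unrelated domains. Theorem 2 is a matching lower bound for all estimators. Lemma 2 shows that, in the Gaussian example, a score can get the error rate right only by detecting individual errors. Theorem 4 shows that no score that respects majorization works across logit scales.

Together, Theorems 1, 3 and 4 give the complete classification in Table 1. There $b_S$ and $b_T$ are the source and target logit scales, and $b=1$ is calibrated to first order.

| Score | $b_S=b_T=b$ | $b_S\ne b_T$ |
|---|---|---|
| Gap | always | always |
| $L^\infty$ norm | always | $b_S>1$ and $b_T\ge1$ |
| $L^q$ norm, $1<q<\infty$ | $b\ge 1/(2q)$ | $b_S>1$ and $b_T\ge1$ |
| Negative entropy | $b\ge1/2$ | $b_S>1$ and $b_T\ge1$ |
| $L^1$ or Jensen–Shannon distance to uniform | $b\ge1/2$ | never |

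*Table 1: When ATC is consistent in the Gaussian example. In the remaining cases with equal scales, it returns the source error in the limit. In the remaining cases with unequal scales, it returns 0 or 1.*

## 2 Theory

### 2.1 Background

A classifier outputs logits $z\in\mathbb R^k$ and the probability vector $p=\operatorname{softmax}(z)$. It predicts the label with the largest logit, which we assume is almost surely unique. Its source and target errors are $\Gamma_S$ and $\Gamma_T$. Given a score $s$, ATC chooses $t$ with
$$\mathbb P_S[s(p)<t]=\Gamma_S \tag{1}$$
and returns $\hat\Gamma_T=\mathbb P_T[s(p)<t]$. An output with $s(p)<t$ is *flagged*.

Throughout, $\ell=\sqrt{2\log k}$. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Let $A\subseteq\mathbb R^d$ be a Borel set of standard Gaussian measure $\bar\Phi(x)$. We use three classical facts.

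- **(G1)** The $h$-neighborhood of $A$ has measure at least $\bar\Phi(x-h)$ (Borell, 1975; Sudakov and Tsirelson, 1978).
- **(G2)** A translate of $A$ by a vector of length $h$ has measure at least $\bar\Phi(x+h)$. This follows from the Neyman–Pearson lemma (see Kuelbs and Li, 1998).
- **(G3)** The hazard rate $\phi(x)/\bar\Phi(x)$ is increasing and lies between $\max\{x,\Phi(x)/2\}$ and $x_++1$. Also, $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

### 2.2 Orderings

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted entries of $p$. The *gap* is
$$g(p)=\log\big(p_{(1)}/p_{(2)}\big)=z_{(1)}-z_{(2)}.$$
It induces the same ordering as $1-p_{(2)}/p_{(1)}$, which is minimized at the uniform vector and maximized at the vertices of the simplex. For $t>0$, put
$$\mathrm{FN}(t)=\mathbb P[\text{wrong},\,g\ge t],\qquad \mathrm{FP}(t)=\mathbb P[\text{correct},\,g<t].$$
Then
$$\mathbb P[g<t]-\Gamma=\mathrm{FP}(t)-\mathrm{FN}(t). \tag{2}$$

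**Definition 1.** A *component* is a label $y$ together with a map $F:\mathbb R^d\to\mathbb R^k$. It generates the logits $z=F(\xi)$, where $\xi\sim N(0,I_d)$. A *domain* is an arbitrary mixture of components. Within a component, let
$$M_j=F_j-\max_{i\ne j}F_i,\qquad \pi_j=\mathbb P[M_j>0].$$
We say that the domain

- is *$L$-smooth* if every $F_i-F_j$ is $L$-Lipschitz;
- is *$(a,\kappa)$-diffuse*, for $a>0$, if $\mathbb E\sum_{j\ne y}\pi_j\mathbb I[\pi_j>\bar\Phi(a)]\le\kappa$, where $\mathbb E$ averages over components;
- has *margin constant $B$* if $\mathrm{FP}(t)\le Bt$ for all $t>0$;
- is *$\tau$-nondegenerate* if, for every component and every $j$, some unit vector $n_j$ satisfies $M_j(\xi+hn_j)\ge M_j(\xi)+\tau h$ for all $\xi$ and all $h\ge0$.

Smoothness holds for any Lipschitz network when each subpopulation is a Lipschitz image of a Gaussian. Diffuseness says that, apart from error mass $\kappa$, no single wrong label is likely. The margin condition is of the kind introduced by Mammen and Tsybakov (1999).

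Nondegeneracy will be required only of the source. It holds if each logit contains an independent $N(0,\tau^2)$ term. As an example, any mixture of Gaussian logit vectors with covariance eigenvalues in $[\tau^2,L^2/2]$ is both $L$-smooth and $\tau$-nondegenerate.

**Lemma 1 (Gap Lemma).** *Let $v=\mathbb E[\pi_y(1-\pi_y)]$.*

*(a) An $L$-smooth, $(a,\kappa)$-diffuse domain has $\mathrm{FN}(t)\le\kappa+e^{-at/L}$.*

*(b) An $L$-smooth domain has $\mathrm{FP}(t)\ge vt/(4L)$ for $t\le L$.*

*(c) A $\tau$-nondegenerate domain has $\mathrm{FP}(t)\le t/\tau$.*

*(d) A $\tau$-nondegenerate domain with $\Gamma>0$ has, for $t\le\tau$,*
$$\mathrm{FN}(t)\ge\tfrac{\Gamma}{2}\exp\big(-\ell t/\tau-\sqrt{2\log(1/\Gamma)}-2\big).$$

*Proof.* We have $\mathrm{FN}(t)=\mathbb E\sum_{j\ne y}\mathbb P[M_j\ge t]$ and $\mathrm{FP}(t)=\mathbb E(\pi_y-\mathbb P[M_y\ge t])$. Fix a component and write $\pi_j=\bar\Phi(x_j)$.

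Under smoothness, the $t/L$-neighborhood of $\{M_j\ge t\}$ lies in $\{M_j\ge0\}$. Under nondegeneracy, the translate of $\{M_j\ge0\}$ by $(t/\tau)n_j$ lies in $\{M_j\ge t\}$. So (G1) and (G2) give, respectively,
$$\mathbb P[M_j\ge t]\le\bar\Phi(x_j+t/L),\qquad \mathbb P[M_j\ge t]\ge\bar\Phi(x_j+t/\tau).$$

(a) If $x_j\ge a$, then by (G3) the upper bound is at most $\pi_je^{-at/L}$. The other wrong labels contribute at most $\kappa$.

(b) Since $\Phi(x_y)=1-\pi_y$, (G3) gives
$$\pi_y-\mathbb P[M_y\ge t]\ge\pi_y\big(1-e^{-(1-\pi_y)t/(2L)}\big)\ge\pi_y(1-\pi_y)\,t/(4L).$$

(c) Use the lower bound with $j=y$, together with $\phi\le1$.

(d) The wrong labels with $\pi_j\ge\Gamma/(2k)$ carry expected mass at least $\Gamma/2$. Each of them has $x_j\le\ell+\sqrt{2\log(1/\Gamma)}$. Hence the hazard rate on $[x_j,x_j+1]$ is at most $\ell+\sqrt{2\log(1/\Gamma)}+2$, and the lower bound gives the claim. ∎

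### 2.3 The Case of General Domains

Lemma 1(a) and the margin condition show that any threshold with $L/a\ll t\ll1/B$ works on the target, up to $\kappa$. The next theorem shows that ATC learns such a threshold.

**Theorem 1.** *For every $K\ge1$ there is a constant $C$ with the following property. Let $\eta\geq0$, and let the source be $\tau$-nondegenerate, $K\tau$-smooth and $(\ell/K,\eta)$-diffuse, with $v\ge1/K$. Suppose that*
$$|\mathbb P_S[g<t]-\Gamma_S|\le\eta\qquad\text{and}\qquad\omega:=\eta+\frac{\log\ell}{\ell}\le\frac1C .$$
*Then, for every $L$-smooth, $(a,\kappa)$-diffuse target with margin constant $B$, and every $\lambda>0$,*
$$-\kappa-(C\omega)^{\lambda r}\ \le\ \mathbb P_T[g<\lambda t]-\Gamma_T\ \le\ C\lambda B\tau\,\omega,\qquad r=\frac{a\tau}{\ell L}.$$

*Proof.* Rescale all logits so that $\tau=1$. By taking $C$ large, we may assume that $\ell\ge e$ and $t_1:=16K^2\omega\le1$. On the source, Lemma 1(a) and (b) give
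$$\mathrm{FN}(t_1)\le\eta+e^{-\ell t_1/K^2}\le\eta+\ell^{-16}\le\omega,\qquad \mathrm{FP}(t_1)\ge4\omega.$$
By (2), $\mathbb P_S[g<t_1]>\Gamma_S+\eta$, so $t<t_1$. Also $t>0$, because $\Gamma_S\ge v\ge1/K>\eta$.

Now (2) and Lemma 1(c) give $\mathrm{FN}(t)\le\mathrm{FP}(t)+\eta\le17K^2\omega$ on the source. Comparing this with Lemma 1(d) yields $e^{-\ell t}\le C\omega$.

On the target we therefore have
$$\mathrm{FP}(\lambda t)\le B\lambda t_1,\qquad \mathrm{FN}(\lambda t)\le\kappa+(e^{-\ell t})^{\lambda r}\le\kappa+(C\omega)^{\lambda r}.$$
Applying (2) to the target completes the proof. ∎

Ordinary ATC is the case $\lambda=1$. It is thus uniformly consistent as $k\to\infty$, provided that $\eta,\kappa\to0$ and that $K$, $B\tau$ and $1/r$ stay bounded. The target enters only through $\kappa$, $B\tau$ and $r$.

*Remark.* With $n$ labeled source examples, the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities show that the empirical threshold solves (1) to within $O_P(n^{-1/2})$. A target sample of size $m$ adds $O_P(m^{-1/2})$. Samples of size about $\log k$ already preserve the rate, so most classes need never be observed.

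Taking $\eta=\kappa=0$ and $\lambda=\max\{1,1/r\}$ gives error $O(\log\ell/\ell)$. No estimator does better.

**Theorem 2.** *Fix $L,B>0$. For all large $k$ there are two $L$-smooth domains with margin constant $B$ such that:*

1. *both have uniform labels, and $\pi_j\le1/(k-1)$ for every wrong label of every component;*
2. *the logits have the same law in both;*
3. *their errors differ by $\frac{BL}{12\ell}\log\frac{3\ell}{BL}$.*

*Proof.* Put $\sigma=L/(12\ell)$, $\epsilon=B\sigma$ and $R=\log(1/(4\epsilon))$. Let $\nu$ be the measure with density $\frac12e^{-x}$ on $(0,R)$ and an atom of mass $2\epsilon$ at $R$. Its total mass is $1/2$. Let $\mu$ have density $\epsilon$ on $(0,R)$, and set $\nu'=\nu-\mu$.

On $(0,R)$, the density of $\nu'$ is at least half that of $\nu$, and its tail is smaller. So, after normalization, both $\nu$ and $\nu'$ have hazard rate at least $1/2$ on $(0,R)$. Both also have an atom of mass at least $4\epsilon\ge1/k$ at $R$. Inverting the cumulative hazard, we can write each of them as the law of $\chi(\min\{W,\log k\})$. Here $W$ is standard exponential, and $\chi$ is nondecreasing and 2-Lipschitz with $\chi(0)=0$.

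We next realize these laws, scaled by $\sigma$, as gaps of wrong predictions. Fix $y$. For $j\ne y$ let $N_j=\xi_j-\max_{i\ne j,y}\xi_i$, and for $x\ge0$ let
$$Q(x)=\mathbb P[\max_jN_j\ge x]=(k-1)\,\mathbb P[N_j\ge x].$$
Apply (G2) to translations along $e_j$, and then (G3). This gives $-Q'/Q\le\sqrt2\ell+1\le2\ell$ wherever $Q\ge1/k$. Hence $\Lambda=\min\{-\log Q,\log k\}$ is $2\ell$-Lipschitz. Define
$$z_y=0,\qquad z_j=\sigma\,\chi\big(\Lambda((N_j)_+)\big)\quad(j\ne y).$$
Each $z_j$ is $(\sqrt2L/3)$-Lipschitz, so this component is $L$-smooth. Its output is $\sigma Xe_J$, where $X$ has the prescribed law and $J$ is an independent uniform wrong label.

For correct predictions we use the constant components $z=\sigma xe_y$. Take $y$ uniform throughout. The first domain has wrong part $\nu$ and correct part $\frac12\delta_{1/\epsilon}$. The second has wrong part $\nu'$ and correct part $\frac12\delta_{1/\epsilon}+\mu$.

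The two laws of $z$ agree, and the errors differ by $\epsilon R$. The correct atom has gap $1/B$, and $\mu$ contributes gap density $\epsilon/\sigma=B$. So both domains have margin constant $B$. ∎

If the input is $z$ itself, then no amount of source data, unlabeled target data or knowledge of the label proportions distinguishes these two targets. Fix $c\in(0,1)$, $L$, $B$ and the source constants. By Theorems 1 and 2, the minimax error over $L$-smooth, $(c\ell,0)$-diffuse targets with margin constant $B$ is
$$\Theta\big(\log\log k/\sqrt{\log k}\big).$$
Ordinary ATC attains this rate when $r\ge1$. Otherwise ATC with threshold $t/r$ attains it.

### 2.4 Exploring Score Functions

We now compare the gap with the following scores:

- the norms $\|p\|_q$ for $1<q\le\infty$;
- the negative entropy $-H(p)$;
- the $L^1$ and Jensen–Shannon distances to the uniform vector.

The $L^2$ distance to uniform induces the same ordering as $\|p\|_2$ (Maaz et al., 2023), so it is covered too.

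Recall that $p$ *majorizes* $p'$ if $\sum_{i\le m}p_{(i)}\ge\sum_{i\le m}p'_{(i)}$ for all $m$. A score is *Schur-convex* if this implies $s(p)\ge s(p')$. Schur-convexity is the standard way to say that a score measures how concentrated $p$ is (Marshall et al., 2011), and every score in the list has it. The gap does not: $(\frac12,\frac12,0)$ majorizes $(\frac12,\frac14,\frac14)$ but has a smaller gap.

**Definition 2.** For $\theta\in\mathbb R$ and $b>0$, the *Gaussian domain* $(\theta,b)$ has logits
$$z=b\ell X,\qquad X=(\ell+\theta)e_y+\xi,\qquad\xi\sim N(0,I_k).$$

This is a linear classifier on a Gaussian mixture with orthogonal means. With uniform labels, the Bayes posterior has logits $(\ell+\theta)X$. So $b<1$ is underconfident and $b>1$ is overconfident.

From now on, the source and target are Gaussian domains $(\theta_S,b_S)$ and $(\theta_T,b_T)$, and $k\to\infty$. Scores are symmetric in the labels and may depend on $k$, and thresholds solve (1) exactly. Such thresholds exist for the gap and the listed scores, which are piecewise analytic and nowhere locally constant, and hence have no atoms.

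By symmetry we take $y=k$. Put $U=X_k-\ell\sim N(\theta,1)$. The two largest wrong coordinates are $\ell+o_P(1)$. Hence the error event differs from $\{U<0\}$ by vanishing probability, $\Gamma\to\Phi(-\theta)$, and $g/(b\ell)-U_+\to0$ in probability. We say that ATC

- is *consistent* if $\hat\Gamma_T-\Gamma_T\to0$;
- is *blind* if $\hat\Gamma_T-\Gamma_S\to0$;
- *collapses* if $\hat\Gamma_T\to1$ when $b_T<b_S$, and $\hat\Gamma_T\to0$ when $b_T>b_S$.

For large $k$, a Gaussian domain is $b\ell$-nondegenerate, $\sqrt2b\ell$-smooth and $(\ell/\sqrt2,0)$-diffuse, with $v\to\Phi(\theta)\Phi(-\theta)$. By Lemma 1(c) and Theorem 1, the gap is always consistent.

The next lemma is an asymptotic converse to the Ordering Lemma of Maaz et al. Any score that works must flag essentially the same outputs as the gap.

**Lemma 2.** *Let $b_S=b_T$ and $\theta_S\ne\theta_T$. If ATC is consistent, then the flagged event $A$ satisfies $\mathbb P_S[A\,\triangle\,\{\text{wrong}\}]\to0$.*

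*Proof.* The likelihood ratio of target to source is a strictly monotone function $\Lambda(U)$ that does not depend on $k$. By (1) and consistency,
$$\mathbb E_S\big[(\mathbb I[A]-\mathbb I[U<0])(\Lambda(U)-\Lambda(0))\big]\to0 .$$
The integrand has constant sign. Its absolute value is $|\Lambda(U)-\Lambda(0)|$ on $A\triangle\{U<0\}$, and this is bounded away from zero when $|U|\ge\epsilon$. Let $\epsilon\to0$. ∎

The event $\max_{j<k}X_j\le\ell$ has probability $1-O(1/\ell)$. In all $O_P$ statements and limit laws below, we condition on this event and on $U=u$ for a fixed $u\ne0$. Dominated convergence then removes the conditioning. Write $\tilde{\mathbb E}$ for expectation under the standard normal law conditioned to be at most $\ell$. Define
$$Z_c=\sum_{j\le k}e^{c\ell X_j},\qquad m_c=k\,\tilde{\mathbb E}e^{c\ell X_1}=k^{1+c^2}\frac{\Phi((1-c)\ell)}{\Phi(\ell)},$$
$$\psi(c)=\begin{cases}1+c^2,&c\le1,\\2c,&c\ge1,\end{cases}\qquad \rho(c)=\begin{cases}\frac12-c^2,&c\le\frac12,\\(1-c)_+^2,&c\ge\frac12.\end{cases}$$
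Then $m_c\sim k^{1+c^2}$ for $c<1$, and $m_c\le k^{2c}$ for $c\ge1$. The function $\rho$ is strictly decreasing on $(0,1]$.

**Lemma 3.** *Fix $c>0$.*

*(a) If $c\ge\frac12$, then $Z_c=m_c+k^{2c}\big(e^{c\ell u}+O_P(1)\big)$.*

*(b) If $c<\frac12$, then $(Z_c-m_c)/k^{1/2+2c^2}$ converges in law to $N(0,1)$.*

*(c) We have $Z_c=k^{\psi(c)+o_P(1)}$. If $c<1$, then $Z_c/m_c-1=O_P(k^{-\rho(c)+o(1)})$.*

*In both (a) and (b), the displayed power of $k$ equals $k^{\psi(c)-\rho(c)}$.*

*Proof.* For (a), the term $j=k$ equals $k^{2c}e^{c\ell u}$. The sum of the other terms has mean $m_c+O(k^{2c})$ and variance at most $m_{2c}\le k^{4c}$.

For (b), that variance is asymptotic to $k^{1+4c^2}$. Every term is at most $k^{2c+o(1)}$, and $2c<\frac12+2c^2$. So Lindeberg's theorem applies.

Part (c) follows from (a) and (b), using the largest term for the lower bound when $c\ge1$. ∎

The $L^1$ distance to uniform is $2(1-D)$, and the Jensen–Shannon divergence to uniform is $\log2-D/2$. Here
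$$D=\frac1k\sum_jf(kp_j),$$
with $f(w)=\min\{1,w\}$ in the first case and $f(w)=\log(1+w)+w\log(1+1/w)$ in the second. Both scores turn out to rank outputs essentially by $Z_b$.

Put $x_b=(\psi(b)-1)/(2b)$. This equals $b/2$ for $b\le1$ and $1-1/(2b)$ for $b\ge1$, so it is strictly increasing with values in $(0,1)$.

**Lemma 4.** *Let $\zeta_k=k^{\psi(b)+o(1)}$ be deterministic, and let $0<\gamma<(1-x_b^2)/2$. There is $d_k=k^{-x_b^2+o(1)}$, independent of $u$, such that with probability tending to one,*
$$Z_b\ge\zeta_k(1+k^{-\gamma})\Rightarrow D<d_k,\qquad Z_b\le\zeta_k(1-k^{-\gamma})\Rightarrow D>d_k .$$

*Proof.* Let $w_j=ke^{b\ell X_j}/\zeta_k$, and set
$$D(\lambda)=\frac1k\sum_jf(w_j/\lambda),\qquad d(\lambda)=\tilde{\mathbb E}f(w_1/\lambda).$$
The function $D(\cdot)$ is nonincreasing, and $D=D(Z_b/\zeta_k)$.

With $\alpha=x_b/b\in(0,\frac12]$, we have $f(w)+f(w)^2\le C_\alpha w^\alpha$ and $\tilde{\mathbb E}w_1^\alpha\le k^{-x_b^2+o(1)}$. The term $j=k$ contributes $O(\ell^2/k)$ to $D(\lambda)$. So, for $\lambda=1\pm k^{-\gamma}$, Chebyshev's inequality gives
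$$D(\lambda)-d(\lambda)=O_P\big(k^{-(1+x_b^2)/2+o(1)}\big).$$

The event $\frac14\le w_1\le\frac12$ places $X_1$ in an interval of length $\log2/(b\ell)$ at $(x_b+o(1))\ell$. It therefore has probability $k^{-x_b^2+o(1)}$. Since $f'\ge\log2$ on $(0,1)$, we obtain $d(1)=k^{-x_b^2+o(1)}$ and
$$|d(1\pm k^{-\gamma})-d(1)|\ge k^{-\gamma-x_b^2-o(1)}.$$
By the choice of $\gamma$, this dominates the random error. Take $d_k=d(1)$. ∎

### 2.5 The Case of Equal Scales

**Theorem 3.** *Let $b_S=b_T=b$. ATC is consistent if $b\ge b^*$ and blind if $b<b^*$, where*

1. *$b^*=0$ for the $L^\infty$ norm;*
2. *$b^*=1/(2q)$ for the $L^q$ norm;*
3. *$b^*=1/2$ for negative entropy and for the $L^1$ and Jensen–Shannon distances to uniform.*

*Proof.* Suppose some thresholds flag a source fraction tending to $\Phi(-\theta_S)$. Their flagged event and that of ATC are nested, so the two differ by vanishing source probability. The same holds on the target, because the likelihood ratio has bounded second moment.

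For consistency, it therefore suffices to find thresholds that *separate*, meaning that they flag with limiting probability $\mathbb I[u<0]$. For blindness, it suffices to find, for each $x$, thresholds that flag with limiting probability $\Phi(x)$ whatever $u$ is.

*Norms, $b<1$.* By Lemma 3(c),
$$\log\|p\|_\infty=b\ell\max_jX_j-\log m_b+o_P(1).$$
So the threshold $b\ell^2+1-\log m_b$ on $\log\|p\|_\infty$ separates.

For finite $q$, put $c=qb$. Since $\rho(b)>\rho(c)$,
$$m_b^q\|p\|_q^q=Z_c\,(m_b/Z_b)^q=Z_c+o_P\big(k^{\psi(c)-\rho(c)}\big).$$
If $c\ge\frac12$, then the threshold $m_c+\ell k^{2c}$ separates, by Lemma 3(a). If $c<\frac12$, then Lemma 3(b) gives blindness.

*Entropy, $b<1$.* Let $w(x)=ke^{b\ell x}/m_b$, so that $\tilde{\mathbb E}w=1$, and let $\mu=\tilde{\mathbb E}[w\log w]$. Then $\log w(x)-\mu=b\ell(x-x_0)$, where $x_0=\tilde{\mathbb E}[X_1w(X_1)]=b\ell+o(1)$. Put
$$\Delta=Z_b/m_b-1,\qquad N=\frac1k\sum_jw(X_j)\,b\ell\,(X_j-x_0).$$
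Since $kp_j=w(X_j)/(1+\Delta)$,
$$\log k-H-\mu=\frac N{1+\Delta}-\log(1+\Delta).$$

We have $\tilde{\mathbb E}w^2/k=m_{2b}/m_b^2=O(k^{-2\rho(b)})$. Splitting at $X_1=-\ell$ shows that $\tilde{\mathbb E}[w^2(X_1-x_0)^2]=O(\ell^2\,\tilde{\mathbb E}w^2)$. Also, $w(X_k)/k\sim k^{-(1-b)^2}e^{b\ell u}$. Hence $N$ and $\Delta$ are both $O_P(k^{-\rho(b)+o(1)})$, and
$$\log k-H-\mu=\frac1k\sum_jh(X_j)+O_P\big(k^{-2\rho(b)+o(1)}\big), \tag{3}$$
where $h(x)=w(x)\,(b\ell(x-x_0)-1)+1$ satisfies $\tilde{\mathbb E}h=0$.

If $b\ge\frac12$, the same estimates show that (3) equals
$$\ell^2k^{-\rho(b)}\big((b(1-b)+o(1))\,e^{b\ell u}+O_P(1)\big).$$
So the threshold $\ell^3k^{-\rho(b)}$ separates.

If $b<\frac12$, then $\tilde{\mathbb E}h^2=k^{2b^2+o(1)}$, where the lower bound comes from $X_1\in[2b\ell,2b\ell+1]$. Every $|h(X_j)|$ is at most $k^{2b-b^2+o(1)}$, which is $o\big((k\tilde{\mathbb E}h^2)^{1/2}\big)$. By Lindeberg's theorem, (3) is asymptotically normal on a scale $k^{-\rho(b)+o(1)}$ that does not depend on $u$. This gives blindness.

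*Norms and entropy, $b\ge1$.* Let $V$ be $1-\|p\|_q$ or $H$, so that ATC flags large values of $V$. We have $p_{(1)}\le\|p\|_q\le p_{(1)}^{1-1/q}$, $H\ge-\log p_{(1)}$ and $1-p_{(1)}\ge e^{-g}/2$. So, for a constant $c_0>0$ depending only on the score,
$$c_0e^{-g}\le V\le H. \tag{4}$$
Lemma 1(a) now gives, for large $k$,
$$\mathbb P[\text{wrong},\,V\le d]\le(d/c_0)^{1/(2b)}. \tag{5}$$
For $u>0$, Lemma 3(a) gives $1-p_{(1)}=O_P(e^{-b\ell u})$. The entropy is at most the binary entropy of $p_{(1)}$ plus $(1-p_{(1)})\log k$. Therefore
$$V=O_P(\ell^2e^{-b\ell u})\qquad(u>0). \tag{6}$$
By (5) and (6), flagging $V>1/\ell$ agrees with the error event up to vanishing probability in both domains. This gives consistency.

*The $L^1$ and Jensen–Shannon distances.* For every $b$ we have $\rho(b)<(1-x_b^2)/2$. Choose $\gamma$ between these two numbers. Then the tolerance $\zeta_kk^{-\gamma}$ in Lemma 4 is $o(k^{\psi(b)-\rho(b)})$.

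If $b\ge\frac12$, take $\zeta_k=m_b+\ell k^{2b}$. Flagging $D>d_k$ then separates, by Lemma 3(a). If $b<\frac12$, take $\zeta_k=m_b+xk^{1/2+2b^2}$. Then $\mathbb P[D>d_k]\to\Phi(x)$ for every $u$, by Lemma 3(b). ∎

### 2.6 The Case of Unequal Scales

Changing $b$ alone changes no prediction. It happens, for instance, when a shift shrinks the features fed to a linear layer.

**Theorem 4.** *Let $b_S\ne b_T$.*

*(a) If $\min\{b_S,b_T\}<1$, then ATC collapses for every sequence of Schur-convex scores.*

*(b) For the norms and negative entropy, ATC is consistent if $b_S>1$ and $b_T\ge1$. It collapses if $b_S=1<b_T$.*

*(c) For the $L^1$ and Jensen–Shannon distances to uniform, ATC always collapses.*

*Proof.* (a) Let $b'<b$ be the two scales, so $b'<1$. Draw $(X,p)$ and $(X',p')$ independently from the corresponding domains. We show that $p$ majorizes $p'$ with probability tending to one.

Fix $x\in(0,1)$. In either sample, the number of coordinates above $x\ell$ and the number below $-x\ell$ are each $k^{1-x^2+o_P(1)}$, by Chebyshev's inequality. All coordinates have absolute value at most $(1+o_P(1))\ell$. Comparing these counts on a finite grid of levels gives $\max_i|X_{(i)}-X'_{(i)}|=o_P(\ell)$. By Lemma 3(c), uniformly in $i$,
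$$\frac{\log(p_{(i)}/p'_{(i)})}{\log k}=2(b-b')\Big(\frac{X_{(i)}}{\ell}-x^*\Big)+o_P(1),\qquad x^*=\frac{\psi(b)-\psi(b')}{2(b-b')}. \tag{7}$$
The number $x^*$ is the average of $\min\{c,1\}$ over $c\in[b',b]$. So we can choose $\epsilon>0$ with $b'<x^*-2\epsilon$ and $x^*+\epsilon<\min\{b,1\}$.

For $x\in(0,1)$ and $c\ne x$, the tangent to $\psi$ at $x$ gives $\psi(x)+2x(c-x)<\psi(c)$. Taking $x=x^*+\epsilon$, we get
$$\sum_{X_j\le x\ell}p_j\le k^{2x(b-x)}Z_x/Z_b=o_P(1).$$
Taking $x=x^*-2\epsilon$, we get $\sum_{X'_j\ge x\ell}p'_j=o_P(1)$ in the same way.

Now compare the partial sums up to rank $m$. With probability tending to one, the following hold for all $m$ at once.

- If $X_{(m)}>(x^*+\epsilon)\ell$, then $p_{(i)}>p'_{(i)}$ for all $i\le m$, by (7).
- If $X_{(m)}<(x^*-\epsilon)\ell$, then $p_{(i)}<p'_{(i)}$ for all $i>m$, by (7).
- Otherwise, the partial sum of $p$ is $1-o_P(1)$ and that of $p'$ is $o_P(1)$.

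This proves majorization. For a Schur-convex score, independence then gives
$$\mathbb P[p\text{ is flagged}]\cdot\mathbb P[p'\text{ is not flagged}]\to0.$$
By (1), the factor belonging to the source is bounded away from zero. So the other factor vanishes, which is collapse.

(b) Let $\ell'=\bar\Phi^{-1}(1/k)$. Then $\ell-\ell'\sim\log\ell/\ell$, and $k\bar\Phi(\ell'+x/\ell)\to e^{-x}$ for each fixed $x$.

We first prove two facts about a domain with $b>1$, without any conditioning. Fix $\alpha\in(1/b,1)$, put $c=\alpha b$, and let
$$Y=\sum_{j<k}e^{c\ell(X_j-\ell')}\,\mathbb I[X_j\le\ell'].$$
Direct integration and (G3) give $\mathbb EY\le k\phi(\ell')/(c\ell-\ell')=O(1)$. Shannon entropy is at most Rényi entropy of order $\alpha$, so
$$(1-\alpha)H\le\log\sum_je^{c\ell(X_j-X_{(1)})}. \tag{8}$$

*Fact 1: $H$ is bounded in probability.* This follows from (8), because $Y$, $\ell(\ell'-X_{(1)})_+$ and the number of coordinates above $\ell'$ are all bounded in probability.

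*Fact 2: $\liminf_k\mathbb P[\text{wrong},\,H\le d]>0$ for every $d>0$.* Consider the event that $U<-1$, that one wrong coordinate exceeds $\ell'+x/\ell$, that the others are at most $\ell'$, and that $Y\le C_0$. By Markov's inequality, its probability is at least
$$\mathbb P[U<-1]\,e^{-x}\big(e^{-1}-O(1/C_0)\big)-o(1).$$
This has a positive limit for a large fixed $C_0$. On this event, (8) gives $(1-\alpha)H\le(C_0+1)e^{-cx}$. Taking $x$ large proves the fact.

Suppose that $b_S>1$ and $b_T\ge1$, and let ATC flag $V>d_k$. If $d_k\le e^{-\epsilon\ell}$ along a subsequence, then by (4) all outputs with $g<\epsilon\ell/2$ are eventually flagged. Their source probability tends to $\mathbb P[U<\epsilon/(2b_S)]>\Phi(-\theta_S)$, which contradicts (1). So $d_k\ge e^{-o(\ell)}$.

By (6), correct predictions are then flagged with vanishing probability in both domains. By (1), it follows that $\mathbb P_S[\text{wrong},\,V\le d_k]\to0$. Fact 2 and (4) force $d_k\to0$. Now (5) shows that target errors go unflagged with vanishing probability. Hence ATC is consistent.

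Suppose instead that $b_S=1<b_T$, and fix $\epsilon>0$. On the source, $m_1\ge k^2/2$ and $m_2=O(k^4/\ell)$. By Chebyshev's inequality, $Z_1\ge k^2/4$ except with probability $O(1/\ell)$. In that case $p_{(1)}\ge\epsilon$ requires $X_{(1)}\ge\ell-\log(4/\epsilon)/\ell$. Hence
$$\mathbb P_S[p_{(1)}\ge\epsilon]\le\Phi(\theta_S)+O(1/\ell).$$
The prediction is correct if $U>0$ and all wrong coordinates are at most $\ell$. It is also correct if $\ell'-\ell<U\le0$ and all wrong coordinates are at most $\ell'$. So, for some $c_1>0$,
$$1-\Gamma_S\ge\Phi(\theta_S)+c_1\log\ell/\ell-O(1/\ell).$$

For large $k$, (1) therefore leaves some vector with $p_{(1)}<\epsilon$ unflagged. Depending on the score, every vector with $H\le\log(1/\epsilon)$, or every vector with $\|p\|_q\ge\epsilon^{1-1/q}$, is then unflagged too. On the target, $H$ is bounded in probability by Fact 1, and $\|p\|_q\ge e^{-H}$. Letting $\epsilon\to0$ gives $\hat\Gamma_T\to0$.

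(c) By Lemma 3(c), $Z_b$ lies between two deterministic sequences of the form $k^{\psi(b)+o(1)}$ with probability tending to one. Lemma 4 then gives $D=k^{-x_b^2+o_P(1)}$. Since $\Gamma_S$ has a limit in $(0,1)$, the learned threshold on $D$ is $k^{-x_{b_S}^2+o(1)}$. Because $x_b$ is strictly increasing, almost all target values lie above this threshold if $b_T<b_S$, and below it if $b_T>b_S$. ∎

*Remark.* The source $(\theta,b)=(0,1)$ with uniform labels is exactly calibrated. Shrinking its logits by one percent leaves every prediction unchanged. Yet in the limit, ATC with any Schur-convex score reports that every prediction is wrong.

## 3 Comparison with Published Experiments

We ran no new experiments, but Theorem 3 can be compared with the appendix tables of Maaz et al. (2023). The theorem gives three tiers: the $L^\infty$ norm, then the $L^2$ norm, then the other three scores. Table 2 averages the reported errors over the ten largest class counts of their two many-class data sets.

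| Data set | $L^\infty$ | $L^2$ | Entropy | $L^1$ | Jensen–Shannon |
|---|---|---|---|---|---|
| TweetEval, $k=11,\dots,20$ | 1.23 | 1.30 | 1.56 | 1.75 | 1.88 |
| Banking77, $k=68,\dots,77$ | 5.07 | 5.59 | 6.19 | 6.04 | 6.09 |
| Critical scale $b^*$ | 0 | 1/4 | 1/2 | 1/2 | 1/2 |

*Table 2: Mean absolute errors, averaged from the tables of Maaz et al. (2023).*

Both data sets follow the three tiers. This agreement is only suggestive. The class counts are small, the reported intervals overlap, and the gap was not among the scores tested.

## 4 Discussion and Conclusion

With many classes, ATC can work because diffuse errors are forced to be near ties, and equation (1) places the threshold just above the scale of those ties. To succeed across logit scales, a score must detect near ties, and no Schur-convex score does so. In the Gaussian example, the recommendation of the $L^\infty$ norm by Maaz et al. is correct among their six scores. The ratio $p_{(1)}/p_{(2)}$ is consistent in strictly more cases and is about as cheap to compute.

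These results have limits. The rate in Theorem 1 is slow, as Theorem 2 shows it must be, and our constants do not give useful numerical bounds at common values of $k$. Diffuseness cannot be checked without target labels, and systematic confusions enter the bound in full through $\kappa$. Theorems 3 and 4 concern the limit of an idealized model. They do not explain the finding of Garg et al. that temperature scaling and the entropy score often help at moderate $k$. Testing the gap on real shifts with many classes is the natural next step.
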